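# The Reach of Regret Transfer and the Cost of Parameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret transfer reuses the work spent on one zero-sum game to solve another with slightly different payoffs. Its guarantee fades once the payoffs differ by more than the target accuracy $\epsilon$. We ask how far apart games can be before no method can share work among them, measuring work in matrix-vector queries. We first prove that when games are solved one at a time, the limit is indeed $\Theta(\epsilon)$. After any polynomial amount of work on one game, a game at distance $3\epsilon$ can still cost $\tilde\Omega(\epsilon^{-2/3})$ queries, as much as starting from scratch.

We then show that joint transfer reaches much further. For a large batch of games within distance $\rho$ of each other, the optimal cost per game is $\tilde\Theta(\min\{\rho/\epsilon,\epsilon^{-2/3}\})$. The cost is therefore polylogarithmic when $\rho=O(\epsilon)$, and transfer stops helping at $\rho\approx\epsilon^{1/3}$. The same bound is tight for parameter optimization, where only the most valuable game must be identified. We do not assume that nearby games have similar equilibria.

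## Introduction

Suppose a player may adjust some parameters of a game before playing it, such as the bet sizes in poker. Every setting gives a game with the same actions and somewhat different payoffs. The player would like to compare the settings without solving each game separately.

We use the following model.

- A *game* is a matrix $A$ with entries in $[0,1]$. Player 1 picks a row and maximizes, and Player 2 picks a column. The players have $n$ actions in total, and the value of the game is $v(A)$.
- A profile $(x,y)$ is an *$\epsilon$-equilibrium* if its *gap*, $\max_a(Ay)_a-\min_b(A^\top x)_b$, is at most $\epsilon$.
- The *distance* between two games is the largest difference between corresponding payoffs.
- A *query* names a game $A$ and real vectors $x,y$, and returns $Ay$ and $A^\top x$. An iteration of regret matching makes one query.

Algorithms may be randomized and must succeed with probability $2/3$. Only queries are counted. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nk/\epsilon)$, where $k$ is the number of games.

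A single game can be solved to gap $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ queries by a deterministic algorithm (Karmarkar, O'Carroll, and Sidford 2026, Theorem 1.1). The exponent is optimal for deterministic algorithms (Kornowski and Shamir 2025) and for randomized ones (Wu and Fang 2026).

Brown and Sandholm (2014) introduced *regret transfer*, which stores regrets as functions of the parameters and discounts them when the parameters move. If the average regrets change by $\rho$ after $T$ iterations, their Proposition 1 retains at most a $1/(1+\rho^2T)$ fraction of those iterations. Since $T$ iterations guarantee accuracy of order $1/\sqrt T$, little is retained beyond $\rho\approx\epsilon$. We ask whether this is a limit of discounting or of transfer itself.

### Contributions and Outline of This Paper

In the next section we prove that the limit is real for transfer to one game at a time. In the section after that, we solve $k$ nearby games together with $\tilde O(k\rho/\epsilon)+\epsilon^{-O(1)}$ queries. We then prove a matching lower bound, which already holds for parameter optimization. The proofs are in the appendix.

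We know of no earlier tight bound in terms of the distance between payoffs. Strategy-based warm starting (Brown and Sandholm 2016) depends on the quality of the supplied strategies. Meta-learning bounds for zero-sum games (Harris et al. 2023) depend on the similarity of equilibria or of best strategies in hindsight. Sliding methods (Lan and Ouyang 2021) evaluate the *difference* between two games only $\tilde O(\rho/\epsilon)$ times, but they evaluate the common part $\tilde O(1/\epsilon)$ times per game. We count both.

Our algorithm borrows hashing with medians (Charikar, Chen, and Farach-Colton 2002; Cormode and Muthukrishnan 2005), optimistic steps (Rakhlin and Sridharan 2013), and regularization toward many past iterates (Karmarkar, O'Carroll, and Sidford 2026). Its regularizer was inspired by Sherman (2017). Our lower bound starts from the Gaussian conditioning arguments of Braverman et al. (2020) and Wu and Fang (2026). The new difficulty there is that one query can touch every game.

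## Transfer to One Game at a Time

An $\epsilon/2$-equilibrium of $A$ is an $\epsilon$-equilibrium of every game within distance $\epsilon/4$, so such games need no further queries. A constant factor further away, all benefit can disappear.

**Theorem 1.** *Let $Q$ be any polynomial in $1/\epsilon$. Suppose an algorithm makes $Q$ queries to a game $A$, is then told a matrix $E$ with entries in $[-3\epsilon,3\epsilon]$, and finds an $\epsilon$-equilibrium of $A+E$ with $q$ further queries. Then $q=\tilde\Omega(\epsilon^{-2/3})$, even for games of size polynomial in $1/\epsilon$.*

The reason is that a small change in payoffs can move the equilibrium to a part of the game that has not been explored.

## Joint Transfer: Sharing Queries Among Nearby Games

Now let $A_1,\dots,A_k$ be within distance $\rho$ of each other, where $\epsilon\le\rho\le1$ and $\epsilon\le1/2$. The idea is to add up vectors from many games and query the sum. Each game then sees its own payoffs plus interference from the others. Equilibria of nearby games are nearly optimal against each other, so this interference can be kept at scale $\rho$ on the actions that matter.

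We assume $\log(nk)\le1/\epsilon$, since otherwise Hedge (Freund and Schapire 1997) solves each game with polylogarithmically many queries. We first estimate $v(A_1)$ to within $\rho$ and subtract the estimate from all payoffs, so that $|v(A_i)|\le2\rho$. Let $\mathcal Z\subset\mathbb R^n$ be the set of profiles $z=(x,y)$, and let

$$M_i=\begin{pmatrix}0&-A_i\\A_i^\top&0\end{pmatrix},\qquad M=M_1.$$

These matrices are skew-symmetric, and the gap of $z$ in game $i$ is $-\min_{z'\in\mathcal Z}\langle z',M_iz\rangle$. Scalar operations on vectors act coordinatewise, and $s^-=\max\{-s,0\}$.

For large constants $C_0$ and $C_1$, set

$$\delta=\epsilon^{C_0},\qquad L=\log(3nk/\delta),\qquad \gamma=\frac{\epsilon}{C_1L\rho},\qquad \tau=\delta/n.$$

A quantity is *negligible* if it is at most $\delta^{1/4}(L/\epsilon)^{O(1)}$, with an exponent independent of $C_0$. By choosing $C_0$ last, we make such quantities smaller than any required power of $\epsilon$.

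### A Shared Regularizer

Define convex functions $f$ and $\psi$ by $f(0)=\psi(0)=0$ and

$$f'(s)=\operatorname{sign}(s)\log(1+|s|/\rho),\qquad \psi'(z)=\log\frac{z+\tau}{1+\tau}.$$

We have $|f'|\le L$ on $[-1,1]$ and $-L\le\psi'\le0$ on $[0,1]$. The Bregman divergences satisfy

$$D_f(s,s')\ge\frac{(s-s')^2}{2(\rho+|s|+|s'|)},\qquad D_\psi(z,z')\ge\frac{(z-z')^2}{2(z+z'+\tau)}.\tag{1}$$

For $\mu\ge0$ with $\|\mu\|_1=2$, and $c\in[\rho,2]^n$, let

$$\Psi(z)=\langle\mu,f(Mz)\rangle+\langle c,\psi(z)\rangle.$$

Its Bregman divergence $V$ satisfies $\frac{\rho}{10}\|z-z'\|_1^2\le V(z,z')\le O(L)$ on $\mathcal Z$.

The first term of $\Psi$ limits the interference that a game causes on the actions weighted by $\mu$. We need $\mu$ to represent the actions that the regularized solutions use, although those solutions depend on $\mu$. The following lemma resolves this circularity. Let $\mathcal G$ be the convex hull of $\{|Mb|:\|b\|_1\le8\}$.

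**Lemma 1.** *With $\epsilon^{-O(1)}$ queries one can find $\mu$, $c$, and a function $h$ such that $h-\Psi$ is convex and both $h$ and $\Psi$ can be evaluated without further queries. Let $u_i\in\mathcal Z$ be the solution of the monotone variational inequality*

$$\langle M_iu_i,z-u_i\rangle+\gamma\big(h(z)-h(u_i)\big)\ge0\qquad\text{for all }z\in\mathcal Z.\tag{2}$$

*With probability at least $0.99$, the following hold.*

*(a) $\operatorname{avg}_i|Mu_i|\le c$.*

*(b) For all $g\in\mathcal G$, $\operatorname{avg}_i\langle u_i,g^2/c\rangle\le\langle\mu,g^2/c\rangle+\text{negligible}$.*

*(c) There is a one-query procedure that, for at least $3k/4$ indices $i$, turns any $z\in\mathcal Z$ with $\|z-u_i\|_1\le\epsilon/2$ into an $\epsilon$-equilibrium of $A_i$.*

### Measuring Payoffs at Many Time Scales

It remains to approximate $U=(u_1,\dots,u_k)$. For tuples $Z=(z_1,\dots,z_k)$, we average inner products, $h$, $V$, and $\|\cdot\|_1^2$ over the games. We write $\mathbf MZ=(M_iz_i)_i$. By Lemma 1(a), $U$ lies in the explicitly known convex set

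$$\mathcal K=\{Z\in\mathcal Z^k:\ \operatorname{avg}_i|Mz_i|_a\le c_a\text{ whenever }\mu_a>0\}.$$

Let $D$ be the power of two in $[1/\rho,2/\rho)$. We generate $Z_1,\dots,Z_T\in\mathcal K$, with $Z_t=Z_0$ for $t\le0$. For $d\in\{1,2,4,\dots,D\}$, *block $r$ of length $d$* consists of the times in $((r-1)d,rd]$. Let $Y_r$ be the sum of the iterates in that block. At the start of the block we can forecast the cumulative strategy at its end by

$$S_d(rd)=(Y_1+\dots+Y_r)-Y_r+Y_{r-1}.$$

We interpolate $S_d$ linearly between multiples of $d$, and set $B_d=S_d-S_{2d}$ for $d<D$. Direct calculation gives

$$B_d(rd)=\begin{cases}2Y_{r-1}-Y_{r-2}-Y_{r-3},&r\text{ even},\\ Y_{r-1}-\frac12(Y_{r-3}+Y_{r-4}),&r\text{ odd}.\end{cases}\tag{3}$$

Thus $S_1=S_D+\sum_{d<D}B_d$. We measure the slow term $S_D$ exactly and the fast terms with shared queries.

To *sketch* $B_d(rd)=(b_1,\dots,b_k)$, assign the games at random to $\lceil4k\rho d\rceil$ buckets, and query $M$ on the sum of the $b_j$ in each bucket. Repeat this $O(L)$ times. The estimate of $M_ib_i$ is the coordinatewise median of the answers for the buckets that contained $i$.

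The size of the interference is described by $g=\operatorname{avg}_j|Mb_j|/d$, which lies in $\mathcal G$ by (3). By querying $O(L/\delta^2)$ random indices $j$, we also obtain $\tilde g$ with $\|\tilde g-g\|_\infty\le\delta$ with high probability. The algorithm penalizes actions on which $\tilde g$ is large.

Let $\hat C(t)$ be $\mathbf MS_D(t)$ plus the linearly interpolated estimates of all the $\mathbf MB_d(t)$. Each estimate is zero at $t=0$.

> **Algorithm 1** One epoch of joint transfer
>
> Take $Z_0\in\mathcal K$ and initialize all penalty vectors $\pi_t\leftarrow0$.
> Set $\Lambda=C_2/\rho$, and let $T$ be $C_3\Lambda L/\gamma$ rounded up to a multiple of $D$, for large constants $C_2,C_3$.
>
> **for** $t=1,\dots,T$ **do**
> 1. **for** each $d$ such that a block $r$ of length $d$ starts at $t$ **do**
>    - If $d=D$, compute $\mathbf MS_D(rD)$ exactly.
>    - If $d<D$ and $rd=T$, compute $\mathbf MB_d(T)$ exactly.
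>    - Otherwise sketch $B_d(rd)$, and add $\tilde g^2/(\rho dc)$ to $\pi_{t'}$ for all $t'$ in blocks $r$ and $r+1$.
> 2. $G_t\leftarrow\hat C(t)-\hat C(t-1)+\pi_t$ // every game gets the same penalty
> 3. $Z_t\leftarrow\arg\min_{Z\in\mathcal K}\ \langle G_t,Z\rangle+\gamma h(Z)+\Lambda\sum_{\ell=1}^{3D}V(Z,Z_{t-\ell})/\ell^2$
>
> **return** $Z_t$ for a uniformly random $t\in\{1,\dots,T\}$

**Lemma 2.** *Assume (a) and (b) of Lemma 1. Algorithm 1 makes $O(kL^4\rho/\epsilon)+\epsilon^{-O(1)}$ queries, and its output $Z$ satisfies $\mathbb E\,V(U,Z)\le\frac12V(U,Z_0)+\text{negligible}$.*

Repeating epochs gives our upper bound.

**Theorem 2.** *Given $k$ games within distance $\rho\ge\epsilon$ of each other, one can find an $\epsilon$-equilibrium of every game with*

$$O\!\left(k\,\frac\rho\epsilon\,\log^5\frac{nk}{\epsilon}\right)+\epsilon^{-O(1)}$$

*queries in total.*

## Parameter Optimization

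Parameter optimization asks for less, namely one game of nearly maximum value. An optimizer may also know exactly how the payoffs depend on the parameters. The next theorem shows that neither advantage helps.

**Theorem 3.** *Let $m=\min\{\rho/\epsilon,\epsilon^{-2/3}\}$ and $\lambda=\log(k/\epsilon)$. Suppose $k\ge C\lambda$ and $m\ge C\lambda^3$ for a large constant $C$. Given $k$ games of size $O(km)$ within distance $\rho$ of each other, selecting one whose value is within $2\epsilon$ of the best takes $\Omega(km/\lambda^{5/2})$ queries. This holds even if all differences $A_i-A_j$ are known in advance. The same bound holds for finding $\epsilon$-equilibria of all the games.*

When the differences are known, every query can be replayed in every game for free. The bound therefore covers methods that store regrets as functions of the parameters.

**Corollary 1.** *There is a constant $C$ such that, for $2\epsilon\le\rho\le1$ and $k\ge\epsilon^{-C}$, solving all $k$ games and selecting an $\epsilon$-best game both have query complexity*

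$$\tilde\Theta\big(k\min\{\rho/\epsilon,\ \epsilon^{-2/3}\}\big).$$

We can also optimize globally over a continuous parameter vector.

**Corollary 2.** *There is a constant $C$ such that the following holds for each fixed $N\ge C$. If the payoffs are $1$-Lipschitz in $\vec\theta\in[0,1]^N$, then $\tilde O(\epsilon^{-N-C/N})$ queries suffice to find an $\epsilon$-equilibrium for every $\vec\theta$, and a globally $\epsilon$-optimal $\vec\theta$.*

Running an optimal single-game solver on a grid costs $\tilde O(\epsilon^{-N-2/3})$. Even $1\times1$ games need $\Omega(\epsilon^{-N})$ queries, since a bump of height $2\epsilon$ can be hidden anywhere. So the part of the exponent that is due to equilibrium finding vanishes as $N$ grows.

## Conclusions

We determined how far work can be transferred between zero-sum games. One game at a time, the reach is $\Theta(\epsilon)$. In a large batch it is $\tilde\Theta(\epsilon^{1/3})$, and within that reach the cost per game is $\tilde\Theta(\rho/\epsilon)$. Selecting the best game is as hard as solving all of them.

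These results concern queries in normal-form games, and we make no claim about running time. The additive term in Theorem 2 has a large exponent, so Corollary 2 improves on separate solving only for large $N$. The smallest batch that attains the optimal rate remains open, as does the exact cost of optimizing a single parameter.

## Appendix: Proofs

### Proof of Lemma 1

**Construction.** We run $T_0=\mathrm{poly}(L/\delta)$ rounds. In each game $i$, both players run Hedge, with joint iterate $z_i^t$ and loss vector $M_iz_i^t+\gamma\nabla h_t(z_i^t)$. Here $\nabla$ denotes a subgradient. One more Hedge learner keeps a distribution $\nu_t$ on all $n$ actions, with gain vector $s_t^-$.

In round $t$, draw a game $i_t$ uniformly, and set $p_t=z_{i_t}^t$ and $s_t=Mp_t$. Draw actions $a_t\sim p_t/2$ and $b_t\sim\nu_t$, query those rows of $M$, and define

$$\begin{aligned}h_t(z)={}&2f((Mz)_{a_t})+\langle\rho+|s_t|,\psi(z)\rangle-\langle z,f(s_t)\rangle\\&-2\big(\rho+|Mz|_{a_t}\big)\frac{\psi(p_t(a_t))}{p_t(a_t)}+8L\,(Mz)^-_{b_t}.\end{aligned}$$

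This function is convex because $\psi\le0$, and its subgradients have entries $O(L)$. For large enough $T_0$, every Hedge learner has average regret at most $\delta$.

Only game $i_t$ has to be simulated in round $t$, which we do by replaying its history. The total cost is $O(T_0^2)$ queries. Set

$$h=\operatorname{avg}_th_t,\qquad\mu=2\operatorname{avg}_te_{a_t},\qquad c=\rho+\operatorname{avg}_t|s_t|.$$

The first two terms of $h_t$ average to $\Psi$, so $h-\Psi$ is convex.

**Concentration.** Let $\zeta=z_i^t$ for a uniformly random pair $(i,t)$, and let $\mathbb E$ average over that pair. Define

$$\phi(z,p)=\langle p,f(Mz)\rangle+\langle\rho+|Mp|,\psi(z)\rangle,\qquad J(z,p)=\phi(z,p)-\phi(p,z).$$

Given the earlier rounds, $h_t(z)$ has mean $\operatorname{avg}_jJ(z,z_j^t)+8L\langle\nu_t,(Mz)^-\rangle$. Since $J$ is antisymmetric, $\operatorname{avg}_ih_t(z_i^t)$ has the same conditional mean as $8L\langle\nu_t,s_t^-\rangle$. By Azuma's inequality, with probability $0.99$ each of the following holds to within $\delta$:

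$$\begin{gathered}h(z)\approx\mathbb EJ(z,\zeta)+8L\langle\operatorname{avg}_t\nu_t,(Mz)^-\rangle\quad\text{for all }z\in\mathcal Z,\\ \mathbb Eh_t(\zeta)\approx8L\operatorname{avg}_t\langle\nu_t,s_t^-\rangle,\\ c\approx\rho+\mathbb E|M\zeta|,\qquad M\mu\approx\mathbb EM\zeta,\qquad\operatorname{avg}_ts_t^-\approx\mathbb E(M\zeta)^-,\\ \langle\mu,g^2/(\rho+g')\rangle\approx\mathbb E\langle\zeta,g^2/(\rho+g')\rangle\quad\text{for all }g,g'\in\mathcal G.\end{gathered}\tag{4}$$

For the two uniform statements we take a union bound over nets. The sets $M\mathcal Z$ and $\mathcal G$ have sup-norm $\eta$-nets of size $\exp(\mathrm{poly}(L/\eta))$: sample the terms of each convex combination, then sparsify each vector by sampling its coordinates (Althöfer 1994). The first, fourth, and fifth terms of $h_t$ are $O(L)$-Lipschitz functions of $Mz$. The other two terms need only coordinatewise concentration of $|s_t|$ and $f(s_t)$.

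Let $P=\max_a\mathbb E(M\zeta)_a^-$. From (4), antisymmetry, and the regret bound for $\nu_t$, we get

$$\mathbb Eh(\zeta)\le8LP+\delta,\qquad\mathbb Eh_t(\zeta)\ge8LP-O(L\delta),\qquad M\mu\ge-P-\delta.\tag{5}$$

Skew-symmetry gives $\langle M_iz,z-q\rangle=\langle M_iq,z-q\rangle$. The regret bounds of the games therefore imply, for any $q_1,\dots,q_k\in\mathcal Z$,

$$\mathbb E\langle M_iq_i,\zeta-q_i\rangle+\gamma\big(8LP-\operatorname{avg}_ih(q_i)\big)\le O(L\delta).\tag{6}$$

**Bounding $P$.** Let $q_i$ be an exact equilibrium of $A_i$. Then the first term of (6) is nonnegative, and $Mq_i\ge-3\rho$. Hence

$$\langle\mu,|Mq_i|\rangle\le-\langle q_i,M\mu\rangle+12\rho\le2P+O(\rho).$$

The second and third terms of $h_t$ are nonpositive, so

$$h(q_i)\le2L\langle\mu,|Mq_i|\rangle+O(L\rho)\le4LP+O(L\rho).$$

Now (6) gives $P=O(\rho)$.

**Parts (a) and (b).** By (2), $u_i$ minimizes $\langle M_iu_i,\cdot\rangle+\gamma h$. Since $h-\Psi$ is convex, the left side of (2) is at least $\gamma V(z,u_i)$. Taking $q_i=u_i$ in (6) and using (5), we obtain $\gamma\,\mathbb EV(\zeta,u_i)\le O(L\delta)$. Thus $\mathbb E\|\zeta-u_i\|_1$ is negligible. Parts (a) and (b) now follow from (4), because $c-\rho\in\mathcal G$.

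**Part (c).** Using $|s|=s+2s^-$ and skew-symmetry,

$$\mathbb E\langle\zeta,c\rangle\le2\rho+2\delta+\langle\mathbb E\zeta,M\,\mathbb E\zeta\rangle+4P=O(\rho).$$

By Markov's inequality, $\langle u_i,c\rangle=O(\rho)$ for at least $3k/4$ indices. Fix such an $i$ and write $u=u_i$. There is a subgradient $\xi$ of $h$ at $u$ with $\langle M_iu+\gamma\xi,z'-u\rangle\ge0$ for all $z'\in\mathcal Z$.

By the formula for $h_t$, we have $\xi=M^\top w_0+\xi_0$, where $w_0$ is supported on the queried rows and

$$-2Lc\le\xi_0\le0,\qquad w_0\le2L\mu,\qquad\|w_0\|_1\le12L,\qquad\langle w_0,Mu\rangle\ge0.$$

The last inequality holds because each function of $(Mz)_a$ in $h_t$ is convex and minimized at zero. It follows that $\langle u,\xi\rangle\ge-O(L\rho)$.

Put $w=\gamma(2L\mu-w_0)\ge0$, so $\|w\|_1\le16\gamma L$. For every $z'\in\mathcal Z$,

$$\begin{aligned}\langle z',M_iu+Mw\rangle&=\langle z',M_iu+\gamma\xi\rangle-\gamma\langle z',\xi_0\rangle+2\gamma L\langle z',M\mu\rangle\\&\ge\gamma\langle u,\xi\rangle-O(\gamma L\rho)\ \ge\ -O(\gamma L\rho).\end{aligned}$$

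Given $z$, the procedure queries $M_iz$. It then maximizes $\min_{z'}\langle z',M_iz+Mw'\rangle$ over $w'\ge0$ supported on the queried rows with $\|w'\|_1\le16\gamma L$. By skew-symmetry, $Mw'$ needs no query. Since $w$ is feasible and $\|(M_i-M)w'\|_\infty\le\rho\|w'\|_1$,

$$-\min_{z'}\langle z',M_i(z+w')\rangle\le\epsilon/2+O(\gamma L\rho).$$

Write $z+w'=((1+\alpha)x,(1+\beta)y)$ with $(x,y)\in\mathcal Z$, and let $v=v(A_i)$. The left side equals

$$(1+\beta)(\max A_iy-v)+(1+\alpha)(v-\min A_i^\top x)+(\beta-\alpha)v.$$

This is at least the gap of $(x,y)$ minus $32\gamma L\rho$. For large $C_1$, the gap is at most $\epsilon$. ∎

### Proof of Lemma 2

**Cost and accuracy.** We have $T=O(L^2/\epsilon)$. The exact evaluations cost $O(kT/D+kL)$ queries. The sketches of one length $d$ cost $O((T/d)(k\rho d+1)L)$, and there are $O(L)$ lengths. The vectors $\tilde g$ cost $\epsilon^{-O(1)}$. This gives the stated count.

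In one repetition of a sketch, the other games in the bucket of $i$ contribute expected absolute error at most $g_a/(4\rho)$ on action $a$. By Markov's inequality, taking medians, and a union bound, the following holds with probability $1-\delta$. Every $\tilde g$ is accurate, and the error $e_i$ of every estimate satisfies

$$|e_i|\le g/\rho+\rho\|b_i\|_1.\tag{7}$$

The last term accounts for $M_i-M$. Since $V=O(L)$, failure contributes negligibly to the expectation, so we assume these bounds.

**The basic inequality.** Let $\mathcal E=\sum_{t=1}^T\sum_{\ell=1}^{3D}V(Z_t,Z_{t-\ell})/\ell^2$. Since $U\in\mathcal K$, the optimality of $Z_t$ gives

$$\begin{aligned}&\langle G_t,Z_t-U\rangle+\gamma\big(h(Z_t)-h(U)\big)+\gamma V(U,Z_t)\\&\qquad\le\Lambda\sum_{\ell=1}^{3D}\frac{V(U,Z_{t-\ell})-V(U,Z_t)-V(Z_t,Z_{t-\ell})}{\ell^2}.\end{aligned}$$

By (2) and skew-symmetry, $\langle\mathbf MZ_t,Z_t-U\rangle+\gamma(h(Z_t)-h(U))\ge0$. Summing over $t$ and telescoping,

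$$\gamma\sum_tV(U,Z_t)\le\Lambda\big(O(L)V(U,Z_0)-V(U,Z_T)-\mathcal E\big)+X,\tag{8}$$

where $X=-\sum_t\langle G_t-\mathbf MZ_t,Z_t-U\rangle$. It suffices to show that

$$X\le O(1/\rho)\big(\mathcal E+V(U,Z_T)\big)+\text{negligible}.\tag{9}$$

Indeed, for large $C_2$ the negative terms of (8) absorb (9), and dividing by $\gamma T$ proves the lemma for large $C_3$.

**Forecast errors.** Since $S_1(t)=\sum_{t'=1}^tZ_{t'}-Z_t+Z_{t-1}$, the cumulative error $\hat C(t)-\mathbf M\sum_{t'=1}^tZ_{t'}$ equals $F_t=\mathbf M(Z_{t-1}-Z_t)$ plus the interpolated sketch errors. By summation by parts, $F$ contributes to $X$ the amount

$$\sum_{t<T}\langle F_t,Z_{t+1}-Z_t\rangle+\langle F_T,U-Z_T\rangle\le\sum_t\|Z_t-Z_{t-1}\|_1^2+\|Z_T-U\|_1^2.$$

This is within the bound (9).

**Sketch errors and penalties.** The errors of length $d$ vanish at times $0$ and $T$, so $U$ drops out when we sum them by parts. Consider the sketch of block $r$, with error $e$. Together with its penalty, it contributes to $X$ the amount

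$$X_{d,r}=\Big\langle e,\frac{Y_{r+1}-Y_r}{d}\Big\rangle-\frac1\rho\Big\langle\frac{\tilde g^2}{c},\frac{Y_r+Y_{r+1}}{d}-2U\Big\rangle.$$

Let $W_{d,r}=d^{-2}\sum V(Z_t,Z_{t'})$, where the sum is over $t'<t$ in blocks $r-4,\dots,r+1$. By (3), both $B_d(rd)/d$ and $(Y_{r+1}-Y_r)/d$ are combinations of the corresponding differences $Z_t-Z_{t'}$. Their weights lie in $[0,d^{-2}]$ and sum to at most $2$.

Since $\rho d\le1$, Cauchy–Schwarz shows that the second term of (7) contributes $O(W_{d,r}/\rho)$. For the first term, (1) and the AM–GM inequality give, coordinatewise,

$$g\,|z-z'|\le(g^2/c)(z+z'+\tau)+c\,D_\psi(z,z').$$

Average this over the games and over pairs of iterates from blocks $r+1$ and $r$. The terms in $z+z'$ cancel against the penalty, up to a negligible error. Using Lemma 1(b) for the term in $U$,

$$X_{d,r}\le O(W_{d,r}/\rho)+(2/\rho)\langle\mu,g^2/c\rangle+\text{negligible}.$$

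Let $\omega_{tt'}$ be the weights in $B_d(rd)/d$, and let $s_j^t$ be $M$ applied to the $j$th profile of $Z_t$. If $\mu_a>0$, then Cauchy–Schwarz, (1), and the constraint defining $\mathcal K$ give

$$g_a^2\le\Big(\sum\omega_{tt'}\operatorname{avg}_j|s_j^t-s_j^{t'}|_a\Big)^2\le12c_a\sum\omega_{tt'}\operatorname{avg}_jD_f(s_j^t,s_j^{t'})_a.$$

Hence $\langle\mu,g^2/c\rangle\le12W_{d,r}$.

Finally, a pair of times at lag $\ell$ appears in at most six of the sums $W_{d,r}$ for each $d$, and only when $d>\ell/6$. Therefore $\sum_{d,r}W_{d,r}=O(\mathcal E)$, which proves (9). ∎

### Proof of Theorem 2

Apply Lemma 1, and run $O(L)$ consecutive epochs from any point of $\mathcal K$. (If $\mathcal K$ is empty, the pass fails.) By Lemma 2, $\mathbb E\|Z-U\|_1^2$ becomes negligible. By Markov's inequality and Lemma 1(c), this pass solves at least half of the games with probability $0.9$.

One query per game identifies the solved games, and we repeat on the others. The expected total number of games processed is $O(k)$, over $O(\log k)$ expected passes. Stopping at three times the expected cost proves the theorem. ∎

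### Proof of Theorem 3

Notation in this proof is local, and $|\cdot|$ is the Euclidean norm. Let $r$ be a large constant multiple of $\lambda$, rounded up, and let $K=\lfloor k/r\rfloor\ge4$. Let $p$ be a power of two of order $m/\sqrt r$, with a small constant factor, and let $d=p+r$. By the hypothesis on $m$, the ratio $p/r$ is large.

**The matrix.** A matrix $G$ has $K$ blocks of $d$ visible rows. It also has $K$ blocks of columns, each with $p$ visible and $r$ hidden columns.

To avoid degenerate Gaussians, we give every visible row and column a hidden twin and fix a small angle $\theta>0$. The isometry $E_j$ sends the $a$th basis vector of $\mathbb R^d$ to $\cos\theta$ times the $a$th row coordinate of block $j$, plus $\sin\theta$ times its twin. The isometry $F_j$ does the same for the $p$ visible columns, and sends the last $r$ basis vectors to the $r$ hidden columns. Let $H_j=E_j^\top GF_j$.

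Under the law $\mathbb P_0$, draw independent uniform unit vectors $y_j\in\mathbb R^d$. Then draw $G$ standard Gaussian, conditioned on $H_jy_j=0$ for all $j$. The law $\mathbb P_i$ is the same, except that $y_i$ is uniform on the unit sphere of $\mathbb R^p\times\{0\}$.

**The games.** Player 1 picks a signed visible column or passes. Player 2 picks a signed visible row or passes. Mixed strategies give vectors $u$ and $x$ in unit $\ell_1$ balls. Take orthogonal $b_1,\dots,b_r\in\{\pm1\}^p$. In game $(j,l)$, Player 1 receives

$$\frac\sigma d\langle b_l,u_j\rangle-\sigma x^\top Gu,$$

where $u_j$ is the part of $u$ in block $j$. In addition, a player who picks a row or column outside block $j$ pays the opponent a fee $\varphi$.

We set $\sigma=C_4\epsilon d^{3/2}$ and $\varphi=C_5\sigma\sqrt{r/d}$ for large constants $C_4,C_5$. Our choice of $p$ makes $\sigma\sqrt r$ and $\varphi/\rho$ as small as any required constant. The differences between games do not depend on $G$ and are at most $\rho$. We duplicate games to reach $k$. The payoffs are shifted by $1/2$ at the end.

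We claim that, under $\mathbb P_i$, the following hold except with probability $O(k8^{-r})$:

- All payoffs lie in $(-1/2,1/2)$.
- Some game $(i,l)$ has value above $3\epsilon$.
- Every game $(j,l)$ with $j\ne i$ has value below $\epsilon$.

These are open conditions, and the law of $G$ is continuous in $\theta$, so it suffices to check them at $\theta=0$. The first follows from Gaussian tails.

For the second, Gaussian small-ball and tail bounds give $\max_l|\langle b_l,y_i\rangle|=\Omega(1)$ and $\|y_i\|_1=\Theta(\sqrt d)$, except with probability $O(8^{-r})$. For the best $l$, playing $u=\pm y_i/\|y_i\|_1$ earns $\Omega(\sigma d^{-3/2})\ge4\epsilon$ from the first term. The vector $Gu$ vanishes on block $i$. Its other entries are Gaussian with variance $O(1/d)$, so the fee outweighs them.

For the third, write $y_j=(y',y'')\in\mathbb R^p\times\mathbb R^r$. The visible part $H'$ of $H_j$ has $d$ independent Gaussian rows with covariance $\Sigma=I-y'y'^\top$. By the standard inverse Wishart identity, the least-norm solution of $H'^\top x=b_l$ satisfies

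$$|x|^2\sim\frac{b_l^\top\Sigma^{-1}b_l}{\chi^2_{r+1}},\qquad b_l^\top\Sigma^{-1}b_l=p+\frac{\langle b_l,y'\rangle^2}{|y''|^2}\sim p\Big(1+\frac{\chi_1^2}{\chi_r^2}\Big).$$

Thus $|x|^2=O(p/r)\le d$, except with probability $O(8^{-r})$. Player 2 can then play $x/d$, which makes the payoff zero on every column of block $j$. On the other columns, $x^\top G/d$ is Gaussian with variance at most $1/d$, so the fee again outweighs it. This proves the claim.

By $O(r)$ repetitions and a majority vote, a selection algorithm identifies $i$ under $\mathbb P_i$ with error $O(k8^{-r})$. This is less than $2^{-r-4}$. We show that such an error is impossible with $q\le Kd/4000$ queries. The selection algorithm then needs $\Omega(Kd/r)=\Omega(km/\lambda^{5/2})$ queries.

**The likelihood ratio.** Fix the algorithm's random choices. Its queries are supported on visible coordinates, but we let it see the products with $G$ and $G^\top$ in all coordinates. For a fixed $i$, we also add $y_j$ and $GF_jy_j$ to the transcript for every $j\ne i$.

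Let $\Pi$ project onto the orthogonal complement of the left queries. Let $\Pi'$ project onto the orthogonal complement of the right queries and the vectors $F_jy_j$, $j\ne i$.

As a reference law, drop the condition $H_iy_i=0$. Conditioning on one answer at a time shows that $\Pi G\Pi'$ remains a projected standard Gaussian matrix, while the rest of $G$ is known. Given the transcript, $H_i$ is therefore distributed as $\bar H+S\Gamma T$, where $\Gamma$ is standard Gaussian and

$$\bar H=E_i^\top(G-\Pi G\Pi')F_i,\qquad S^2=E_i^\top\Pi E_i,\qquad T^2=F_i^\top\Pi'F_i.$$

The twins make $S$ and $T$ positive definite. Moreover, $T\preceq I$, and $T$ is block diagonal with the identity on the last $r$ coordinates.

Now impose $H_iy=0$ for a unit vector $y$. This multiplies the density of the transcript by the ratio of the posterior to the prior density of $H_iy$ at zero. To see this, apply Bayes' rule for jointly Gaussian vectors to each answer and telescope. The ratio is

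$$\frac{e^{-R(Ty/|Ty|)}}{\det S\ |Ty|^{d}},\qquad\text{where }R(w)=\tfrac12|S^{-1}\bar HT^{-1}w|^2.$$

The map $y\mapsto Ty/|Ty|$ has Jacobian $\det T/|Ty|^d$ on the sphere $\mathbb S^{d-1}$, and $\det T/|Ty|^p$ on $\mathbb S^{p-1}\subset\mathbb R^p\times\{0\}$. Since $|Ty|\le1$, the laws of the transcript satisfy

$$\frac{d\mathbb P_i}{d\mathbb P_0}\ge\frac{\operatorname{avg}_{\mathbb S^{p-1}}e^{-R}}{\operatorname{avg}_{\mathbb S^{d-1}}e^{-R}}.\tag{10}$$

Call block $i$ *unexplored* if $R(w)\le d|w|^2/8$ on a subspace of $\mathbb R^p$ of dimension at least $d/2$. We claim that (10) is then at least $2^{-r-2}$.

Let $\Phi(s)$ be the integral of $e^{-R}$ over $\{w\in\mathbb R^p:|w|^2\le s\}$. Diagonalize $R$ on $\mathbb R^p$. It has $p'\ge d/2$ coefficients that are at most $d/8$. The corresponding integral over those coordinates alone is $s^{p'/2}\int_{|w|\le1}e^{-sR}$. Its logarithmic derivative on $(0,1]$ is at least $p'/2-d/8\ge d/8$. Integrating over the remaining coordinates preserves this inequality, so $\Phi'\ge d\Phi/8$ on $(0,1]$. Hence

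$$\Phi(1-t)\le e^{-dt/8}\Phi(1),\qquad\int_{\mathbb S^{p-1}}e^{-R}=2\Phi'(1)\ge\frac d4\Phi(1).$$

For fixed $v\in\mathbb R^r$, the function $R(\cdot,v)$ is a translate of $R(\cdot,0)$ plus a nonnegative constant. Translating an even log-concave function cannot increase its integral over a centered ball (Anderson 1955). Also, $e^{-R}$ is nonincreasing along rays. Therefore

$$\int_{\mathbb S^{d-1}}e^{-R}\le d\int_{|w|\le1}e^{-R}\le d\int_{|v|\le1}\Phi(1-|v|^2)\,dv\le4\Big(\frac{8\pi}d\Big)^{r/2}\int_{\mathbb S^{p-1}}e^{-R}.$$

The area of $\mathbb S^{d-1}$ is at least $(2\pi/d)^{r/2}$ times that of $\mathbb S^{p-1}$. This proves the claim.

**Many blocks are unexplored.** Under $\mathbb P_0$, reveal $y_j$ and $GF_jy_j$ for all $j$, including $i$, and define $\bar H_+$ and $T_+$ accordingly. Then $T_+^2\preceq T^2$, and $\bar H_+-\bar H$ has rank at most one. Let

$$\Delta_i=\operatorname{tr}(I-S^2)+\operatorname{tr}(I-T_+^2).$$

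The query spaces no longer depend on $i$, and different blocks are orthogonal. Thus $\sum_i\Delta_i\le2q+K\le Kd/1000$. The matrix $\bar H_+$ is the conditional mean of $H_i$, so

$$\mathbb E\|\bar H_+\|_F^2\le d^2-\mathbb E[\operatorname{tr}S^2\operatorname{tr}T_+^2]\le d\,\mathbb E\Delta_i.$$

For uniform $i$, Markov's inequality gives $\Delta_i\le d/250$ and $\|\bar H_+\|_F^2\le d^2/250$ with probability at least $1/2$. In that case $S$ and $T$ together have at most $d/125$ singular values below $1/\sqrt2$, and $\bar H$ has at most $8d/125+1$ singular values above $\sqrt d/4$. So $S^{-1}\bar HT^{-1}$ has at most $9d/125+1$ singular values above $\sqrt d/2$. Since $r/d$ is small, block $i$ is unexplored.

It follows that

$$\operatorname{avg}_i\mathbb P_i(\text{output}\ne i)\ge2^{-r-2}\Big(\frac12-\frac1K\Big)\ge2^{-r-4},$$

as required.

Finally, $\epsilon$-equilibria of all the games give a $2\epsilon$-best game after $k$ more queries. These queries are absorbed in the bound because $m\ge C\lambda^3$. ∎

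### Proof of Theorem 1

Apply Theorem 3 with $\rho=1$ and $k=\Theta(\log(1/\epsilon))$. It shows that estimating the value of one game of polynomial size to within $O(\epsilon)$ takes $\tilde\Omega(\epsilon^{-2/3})$ queries. By rescaling and binary search, so does finding the sign of $v(B)$, where $B$ has entries in $[-1/4,1/4]$ and $|v(B)|\ge3\epsilon$. We solve this problem with $q+1$ queries to $B$.

Let $G$ be a standard Gaussian matrix with $K\times K$ blocks of the shape of $B$. Let $B_I$ contain $B$ in a uniformly random diagonal block $I$, and zeros elsewhere. Set $A=\frac12+\eta G+B_I$, where $\eta=\Theta(\epsilon/\sqrt{\log n})$ makes all entries of $\eta G$ at most $\epsilon$ in magnitude with probability $0.99$.

Let $E$ make a player who leaves block $I$ pay the opponent $3\epsilon$. The value of $B_I+E$ is $v(B)$ clipped to $[-3\epsilon,3\epsilon]$. An $\epsilon$-equilibrium of $A+E$ and one more query therefore reveal the sign of $v(B)$.

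We simulate the first $Q$ queries on $\frac12+\eta G$, without using $B$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the left and right queries. By the chain rule, the relative entropy of the simulated transcript with respect to the true one, given $I$, is

$$\frac{\mathbb E\|B_I-\Pi B_I\Pi'\|_F^2}{2\eta^2}\le\frac{\mathbb E\|B_I-\Pi B_I\|_F^2+\mathbb E\|B_I-B_I\Pi'\|_F^2}{2\eta^2}.$$

The blocks are orthogonal, so the average over $I$ is at most $Q\|B\|_F^2/(K\eta^2)$. For a large enough polynomial $K$, Pinsker's inequality bounds the total variation distance by $0.01$.

We now draw $I$, reveal $E$, and replace the unobserved part $\eta\Pi G\Pi'$ by $\Pi(\eta G'+B_I)\Pi'$, with $G'$ a fresh Gaussian matrix. This is exactly the conditional law of the true game given $I$ and the transcript. Each later query costs one query to $B$. We find the sign with probability at least $2/3-0.02$, which repetition amplifies. ∎

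### Proofs of the Corollaries

For Corollary 1, use the better of Theorem 2 and separate runs of the single-game algorithm. For selection, solve to accuracy $\epsilon/2$ and compare the values. The lower bound is Theorem 3 when its hypotheses hold. Otherwise $m$ is polylogarithmic, and $\Omega(k)$ queries are already needed to find a single payoff that has been raised by $2\epsilon$ in one of $k$ constant $2\times2$ games.

For Corollary 2, take a grid of spacing $\Theta(\epsilon)$ and divide it into cubes of side $\epsilon^{1-C/N}$. Each cube has $\Theta(\epsilon^{-C})$ grid points. For large $C$, Theorem 2 solves them to accuracy $\epsilon/8$ at a cost of $\tilde O(\epsilon^{-C/N})$ per point. Choose the spacing so that every game is within distance $\epsilon/8$ of a grid game. The profile of that grid game is then an $\epsilon$-equilibrium, and the grid point with the best estimated value is $\epsilon$-optimal. ∎
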